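# The Price of Corruption in Nonlinear Contextual Bandits and the Limit of Weighted Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty-weighted least squares gives nonlinear contextual bandits a regret of $\tilde O(\sqrt{T\dim_E\ln N}+\zeta\dim_E)$, where $\zeta$ is the corruption level, $\dim_E$ the eluder dimension and $N$ the covering number (Ye et al., 2023). We determine how far the coefficient of $\zeta$ can be reduced. For every class with finite covering numbers, we identify the best coefficient within a factor of two, in a model where the adversary chooses the available actions and may include one with known reward. This coefficient is a fractional $\ell_1$ version of the eluder dimension, and it can be as small as $\sqrt{\dim_E}$. We then show that weighted regression cannot achieve this improvement. On a family of two-action problems where regret $O(\zeta\sqrt{\dim_E})$ is attainable, every learner that accesses the class through weighted least squares suffers $\Omega(\zeta\dim_E)$. This holds with exact solutions, arbitrary data-dependent weights and labels, and $\exp(\tilde\Omega(\sqrt{\dim_E}))$ regression calls.

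## 1 Introduction

We consider contextual bandits whose mean reward belongs to a general function class $\mathcal F$. An adversary sees each action and may shift its reward, subject to a total budget $\zeta$ over $T$ rounds.

For $d$-dimensional linear classes, He et al. (2022) obtained regret $\tilde O(d\sqrt T+d\zeta)$ by reducing the weight of uncertain samples in a least-squares fit. Ye et al. (2023) extended the method to general classes, with corruption term $\tilde O(\zeta\dim_E)$. The evidence that this term is optimal is the $\Omega(d\zeta)$ lower bound for linear bandits (Bogunovic et al., 2021).

A lower bound for linear classes leaves two questions open. First, what does corruption cost for a given nonlinear class? Second, when that cost is below $\zeta\dim_E$, can better weights attain it? The second question is difficult because weights and labels can be chosen adaptively from the rewards and from earlier regression outputs.

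We make three contributions.

- **A lower bound for every class.** We define the *eluder mass* $\kappa(\mathcal F)$ and prove that the optimal coefficient of $\zeta$ lies between $\kappa$ and $2\kappa$. For linear classes, the same argument strengthens $\Omega(d\zeta)$ to $\Omega(d\zeta\log(T/(d^2\zeta)))$.
- **The size of the possible improvement.** We construct classes with $\kappa=O(\sqrt{\dim_E})$. Relative to the centered eluder dimension, and up to the sign of the rewards, no larger improvement is possible.
- **The limit of weighted regression.** On these classes, every efficient reduction to weighted least squares pays $\Omega(\zeta\dim_E)$. A variant of the algorithm of Ye et al. matches this bound up to logarithms.

### 1.1 Related Work

**Corruption.** Liu et al. (2024) compare strong and weak adversaries in linear bandits. Di and Gu (2026) treat adversarial linear rewards, and Kim et al. (2026) sharpen the bound of Ye et al. for generalized linear models. Qin and Zhang (2026) give corruption guarantees for algorithms based on offline regression. We are not aware of an earlier characterization of the corruption term for each function class.

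**Eluder dimension.** The notion is due to Russo and Van Roy (2013). Foster et al. (2021) use a centered version and prove lower bounds with it for gap-dependent regret. Jia et al. (2024) prove eluder lower bounds for variance-dependent regret, using a safe action against risky ones. Our general lower bound combines this kind of construction with the standard attack of imitating another environment. The eluder mass is a fractional, one-sided form of the $\ell_1$-eluder dimension of Liu et al. (2022).

**Techniques.** Our first algorithm uses the pairwise tests of minimum-distance estimation (Yatracos, 1985). Wei et al. (2022) used related clipped tests against corruption in linear models. Hazan and Koren (2016) proved lower bounds against optimization oracles in online learning. Hiding a signal by matching moments is familiar from statistical-query lower bounds (Diakonikolas et al., 2017). Our oracle is exact, so we need a different argument, based on Lemma 5.1.

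## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\operatorname{sgn}(0)=0$. The class $\mathcal F$ consists of functions $\mathcal Z\to[-1,1]$, and covers are taken in the supremum norm.

### 2.1 Nonlinear Contextual Bandits with Corruption

An unknown $f_b\in\mathcal F$ is fixed. In round $t$, the adversary uses the history to choose a finite *menu* $\mathcal A_t$. Each item is either a point of $\mathcal Z$ or an *outside option*, which is a known number $o\in[-1,1]$. We set $f(o)=o$ for every $f$.

The learner picks $z_t\in\mathcal A_t$. The adversary then picks $c_t$, and the learner observes
$$r_t=f_b(z_t)+c_t+\xi_t,\qquad\text{where }\sum_{t=1}^T|c_t|\le\zeta .$$
Given everything before it, the noise $\xi_t$ is zero-mean and $1$-sub-Gaussian. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{z\in\mathcal A_t}f_b(z)-f_b(z_t)\Big).$$
This is the strong adversary of He et al. (2022). Ye et al. (2023) describe it in the footnote to their Definition 2.1 and in their Remark 2.2.

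**Definition 2.1 (Price of corruption).** Let $R^*(T,\zeta)$ be the minimax expected regret when $\mathcal F$, $T$ and $\zeta$ are known. The price $\mathsf P(\mathcal F)$ is the infimum of all $B\ge0$ for which some $u(T)=o(T)$ satisfies $R^*(T,\zeta)\le u(T)+B\zeta$ for all $T$ and $\zeta$.

**Remark 2.2.** Ordinary contextual bandits have $\mathcal Z=\mathcal X\times\mathcal A$ and menus $\{x\}\times\mathcal A$, so our upper bounds apply to them. Conversely, a menu can be treated as a context without changing the eluder dimension or covering numbers, so the bound of Ye et al. applies here. A lower bound for every class needs some freedom over menus, since any class has zero regret when only one action is offered.

### 2.2 Eluder Dimension and Eluder Mass

**Definition 2.3.** An *$\ell_p$-sequence at scale $\Delta$* consists of $f_0\in\mathcal F$ and pairs $(z_j,f_j)\in\mathcal Z\times\mathcal F$ such that, for every $j$,
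$$|f_j(z_j)-f_0(z_j)|>\Delta,\qquad\sum_{i<j}|f_j(z_i)-f_0(z_i)|^p\le\Delta^p .$$
Let $d_p(\Delta)$ be the largest length of such a sequence. The *centered eluder dimension* is $\dim_E^\circ(\mathcal F,\epsilon)=\sup_{\Delta\ge\epsilon}d_2(\Delta)$.

Allowing $f_0$ to depend on $j$ gives the eluder dimension $\dim_E(\mathcal F,\epsilon)$. Thus $\dim_E^\circ\le\dim_E$. Also $d_1\le d_2$, because the $\ell_2$ norm is at most the $\ell_1$ norm.

**Definition 2.4 (Eluder mass).** A *witness* consists of $f_0\in\mathcal F$ and triples $(z_j,f_j,w_j)_{j\in[m]}$ with $z_j\in\mathcal Z$, $f_j\in\mathcal F$ and $w_j\ge0$, such that, for every $j$,
$$\Delta_j:=f_j(z_j)-f_0(z_j)>0,\qquad\sum_{i\le j}w_i|f_j(z_i)-f_0(z_i)|\le1. \tag{1}$$
Its *value* is $\sum_jw_j\Delta_j$. Let $\kappa_\epsilon(\mathcal F)$ be the supremum of the value over witnesses with all $\Delta_j>\epsilon$, and let $\kappa=\kappa_0$.

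Informally, the learner plays $z_j$ about $\zeta w_j$ times. Condition (1) says that a budget of $\zeta$ suffices to disguise $f_j$ as $f_0$ through these plays.

### 2.3 Weighted Regression Oracles

Let $\mathcal F$ be finite. An oracle call specifies finitely many triples $(z_i,w_i,y_i)$ with $w_i\ge0$ and $y_i\in\mathbb R$. It returns the full table of values of a function in
$$\arg\min_{f\in\mathcal F}\sum_iw_i(f(z_i)-y_i)^2 .$$
In our lower bound, $\mathcal Z$ is finite and ties are broken lexicographically by table.

An *oracle learner* accesses $\mathcal F$ only through such calls. It may know $\mathcal Z$, $T$, $\zeta$ and a family of classes containing $\mathcal F$. It may also randomize and use unlimited computation.

## 3 Algorithms and Hard Instance

Throughout this section, $|\mathcal F|\le N$.

### 3.1 Optimism with Sign Tests

Corruption is measured in $\ell_1$, so we use a confidence set that controls $\ell_1$ error.

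> **Algorithm 1.** Let $\Lambda=\sqrt{2T\ln(2NT^2)}$. In round $t$, let $\mathcal F_t$ contain those $f\in\mathcal F$ for which
> $$\sum_{s<t}\operatorname{sgn}\big(g(z_s)-f(z_s)\big)\big(r_s-f(z_s)\big)\le\zeta+\Lambda\quad\text{for all }g\in\mathcal F.$$
> Choose $(f_t,z_t)$ to maximize $f(z)$ over $\mathcal F_t\times\mathcal A_t$. If $\mathcal F_t$ is empty, play arbitrarily.

### 3.2 Uncertainty Weighting through an Oracle

The algorithm of Ye et al. optimizes over nested confidence sets, which is not literally an oracle call. We therefore use the following variant. It estimates uncertainty by adding one heavily weighted sample, an idea from Foster et al. (2018) and Kong et al. (2021).

Let $\beta=4\sqrt{\ln(NT)}$, $\alpha=\beta/(40\zeta)$ and $\|g\|_t^2=\sum_{s<t}w_sg(z_s)^2$.

> **Algorithm 2.** In round $t$:
> 1. Let $\hat f_t$ minimize $\sum_{s<t}w_s(f(z_s)-r_s)^2$ over $\mathcal F$.
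> 2. For each $z\in\mathcal A_t$ and $y\in T^{-1}\mathbb Z\cap[-1,1]$, let $f_{z,y}$ minimize $\|f-\hat f_t\|_t^2+\beta^2T^2(f(z)-y)^2$ over $\mathcal F$. Set
> $$b_t(z)=2\max_y\frac{|f_{z,y}(z)-\hat f_t(z)|}{\beta+\|f_{z,y}-\hat f_t\|_t}+\frac2{\beta T}.$$
> 3. Play $z_t\in\arg\max_{z\in\mathcal A_t}\{\hat f_t(z)+2\beta b_t(z)\}$ and set $w_t=\min\{1,\alpha/b_t(z_t)\}$.

### 3.3 The Hard Instance

Fix a large integer $k$. Let $q=256/k^2$, $N=\lfloor e^k\rfloor$ and $\mathcal Z=[N]$. Define a distribution $\mu$ on $\Omega=\{\pm1,\pm1/k\}$ by
$$\mu(1)=\mu(-1)=\frac q2,\qquad\mu(1/k)=\mu(-1/k)=\frac{1-q}2 .$$
Draw tables $g_1,\dots,g_N$ independently from $\mu^{\otimes N}$. Set $\mathcal F=\{g_1,\dots,g_N\}$ and $f_b=g_N$. We call an entry of magnitude one a *spike*.

Each menu contains an independent uniform point $x_t\in\mathcal Z$ and the outside option $1/2$. The outside option pays exactly $1/2$. Choosing $x_t$, which we call a *pull*, gives a reward in $\{-1,1\}$. Define the odd function $\psi$ on $\Omega$ by
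$$\psi(1/k)=\frac1k,\qquad\psi(1)=-\frac{1-q}{256}.$$
While at least two units of budget remain, the adversary makes the mean of a pull equal to $\psi(f_b(x_t))$. This changes only spikes, at a cost of at most two each.

For $v\sim\mu$, symmetry and the identity $q/256=1/k^2$ give
$$\mathbb E\,\psi(v)=\mathbb E[v\psi(v)]=\mathbb E[v^2\psi(v)]=0,\qquad\mathbb E\,\psi(v)^2\le\frac q{128}. \tag{2}$$
The attack thus removes the correlation between the reward and $f_b$, at an average cost of $O(k^{-2})$ per pull. The correlation with $\operatorname{sgn}(f_b)$ remains of order $1/k$.

## 4 Main Results

### 4.1 General Function Classes

**Theorem 4.1.** If $\mathcal F$ has a finite cover at every positive scale, then
$$\kappa(\mathcal F)\le\mathsf P(\mathcal F)\le2\kappa(\mathcal F).$$

This follows from two finite-horizon bounds.

**Theorem 4.2.**

(a) If $|\mathcal F|\le N$, then for every $\epsilon\ge0$, Algorithm 1 satisfies
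$$\mathbb E\,\mathrm{Reg}(T)\le2\kappa_\epsilon(\mathcal F)(\zeta+\Lambda+1)+\epsilon T+2 .$$

(b) Fix a witness for any class, and let $V=\sum_j\lfloor\zeta w_j\rfloor\Delta_j$ and $\Gamma=\sum_j1/\Delta_j$. Suppose $V>0$ and $T>\zeta\Gamma$. Consider any learner, with worst-case expected regret $R_0$ without corruption and $R_\zeta$ under budget $\zeta$. Then, for every $\gamma\in(0,1)$,
$$\frac{R_0}{(1-\gamma)V}+\frac{\Gamma R_\zeta}{\gamma(T-\zeta\Gamma)}\ge1. \tag{3}$$
This holds even without noise and with menus of size at most two.

**Proposition 4.3.** For $\epsilon\in(0,1]$ and $d=\dim_E^\circ(\mathcal F,\epsilon)$,
$$\tfrac12\sqrt d\le\kappa_\epsilon(\mathcal F)+\kappa_\epsilon(-\mathcal F)\le16\,d\,\lceil\log_2(2/\epsilon)\rceil .$$

**Interpretation.** Bounded eluder dimension is a sufficient condition in Ye et al. (2023). These results provide a converse. If both $\mathcal F$ and $-\mathcal F$ admit regret $o(T)+B\zeta$, by any algorithm, then their centered eluder dimension is at most $16B^2$.

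The mass can also accumulate across scales. For linear classes, this shows that a logarithmic factor in the corruption term is necessary.

**Corollary 4.4.** Consider linear contextual bandits in dimension $d\ge2$, with features and parameter in the unit ball. For integers $\zeta\ge1$ and $T\ge8d^2\zeta$, the minimax expected regret is at least
$$\frac{(d-1)\zeta}{8}\Big\lfloor\log_8\frac T{d^2\zeta}\Big\rfloor .$$

### 4.2 Weighted Regression

**Theorem 4.5.** For every sufficiently large $k$, there is a family $\mathfrak F_k$ of classes on a common finite domain with the following properties.

(a) Every $\mathcal F\in\mathfrak F_k$ has $|\mathcal F|\le e^k$ and $\kappa(\pm\mathcal F)\le1536k$. For all $\epsilon\in(0,1/2]$,
$$\lfloor k^2/1024\rfloor\le\dim_E^\circ(\mathcal F,\epsilon)\le\dim_E(\mathcal F,\epsilon)\le1028k^2 .$$

(b) Let $1\le\zeta\le e^{k/3}$ and $T\ge k^4\zeta$ be integers. For every oracle learner making at most $\exp(k/(300\ln k))$ calls, there are $\mathcal F\in\mathfrak F_k$ and an environment with budget $\zeta$ in which
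$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{k^2\zeta}{30000}.$$
The menus have two items and are independent and identically distributed.

The next bound is essentially Theorem 4.1 of Ye et al. (2023). We prove it for Algorithm 2 to show that Theorem 4.5 is tight in our oracle model.

**Proposition 4.6.** Suppose $|\mathcal F|\le N$, $T\ge2$, $1\le\zeta\le T$, and menus have at most $K$ items. Let $d=\max\{1,\dim_E^\circ(\mathcal F,1/T)\}$. Algorithm 2 makes $O(KT^2)$ oracle calls and has expected regret
$$O\Big(\sqrt{Td\ln(NT)\ln^3T}+\zeta d\ln^3T\Big).$$

**Interpretation.** Take $\zeta=k^a$ for a fixed integer $a\ge5$, and $T=k^4\zeta$. On $\mathfrak F_k$, Algorithm 1 has regret $O(\zeta\sqrt{\dim_E})$. The best regret with polynomially many oracle calls is $\tilde\Theta(\zeta\dim_E)$. Taking $a$ larger shows that no polynomial factor in front of $\sqrt T$ can absorb the difference.

This quadratic gap is the largest possible. By Propositions 4.3 and 4.6, uncertainty weighting always has corruption term $\tilde O\big((\kappa(\mathcal F)+\kappa(-\mathcal F)+1)^2\zeta\big)$.

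### 4.3 Unknown Corruption Level

He et al. (2022) showed that a linear bandit learner with small uncorrupted regret fails beyond some corruption level. The eluder mass locates this level for general classes.

**Corollary 4.7.** Suppose $0<\kappa(\mathcal F)<\infty$. A learner with uncorrupted regret $R_0=o(T)$ has regret $\Omega(T)$ under a budget of $8R_0/\kappa+O(1)$. The implicit constants depend only on $\mathcal F$.

Conversely, for a finite class, Algorithm 1 run with a guess $\bar\zeta\ge\Lambda+1$ has expected regret at most $4\kappa\bar\zeta+2$ whenever $\zeta\le\bar\zeta$. In this range, the best tolerance is therefore of order $R_0/\kappa$.

## 5 Proof Sketch

We outline the proof of Theorem 4.5. Complete proofs of all results are in the appendices.

**Step I: Compute the two complexities.** Random tables typically differ by $2/k$ at a constant fraction of points. These differences add up to the size of a spike after order $k$ points in $\ell_1$, but only after order $k^2$ points in $\ell_2$.

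**Step II: Hide the true function.** Remove $f_b$ from the class and run the learner. For each call, the tables that would beat the oracle's answer form a halfspace in the coordinates $(f(z),f(z)^2)$. By exchangeability, this halfspace has very small expected measure under $\mu^{\otimes N}$.

The true function is correlated with the rewards, so its conditional law can be almost singular with respect to $\mu^{\otimes N}$. However, (2) preserves the mean of every quadratic score. The following lemma shows that this is enough, with no dependence on the number of coordinates.

**Lemma 5.1 (Small halfspaces remain small).** Let $\mu$ be a distribution on a finite set $\Omega$ whose atoms all have mass at least $p$, where $0<p\le1/e$. For $x\in[M]$, let the distribution $\nu_x$ and the function $s_x:\Omega\to\mathbb R$ satisfy
$$\chi^2(\nu_x\|\mu)\le p/64,\qquad\mathbb E_{\nu_x}s_x=\mathbb E_\mu s_x .$$
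Then every set $A=\{v\in\Omega^M:\sum_xs_x(v_x)>\tau\}$ satisfies
$$\Big(\bigotimes_x\nu_x\Big)(A)\le2\,\mu^{\otimes M}(A)^{1/(36\ln(1/p))}.$$

**Step III: Count the regret.** Until the budget runs out, the learner sees fair coins and functions unrelated to $f_b$. It must either make order $k^2\zeta$ costly pulls or miss almost every positive spike.

## 6 Conclusions

The eluder mass determines the price of corruption within a factor of two. It can be quadratically smaller than the eluder dimension. In the worst case, efficient reductions to weighted least squares lose this entire improvement, and uncertainty weighting is optimal among them up to logarithms.

Theorem 4.1 uses adaptive menus and outside options. It remains open to characterize the price for a prescribed context distribution, or for Markov decision processes with horizon greater than one.

## References

- Bogunovic, Losalka, Krause and Scarlett (2021). Stochastic linear bandits robust to adversarial attacks. AISTATS.
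- Di and Gu (2026). Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243.
- Diakonikolas, Kane and Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS.
- Foster, Agarwal, Dudík, Luo and Schapire (2018). Practical contextual bandits with regression oracles. ICML.
- Foster, Rakhlin, Simchi-Levi and Xu (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT.
- Hazan and Koren (2016). The computational power of optimization in online learning. STOC.
- He, Zhou, Zhang and Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS.
- Jia, Qian, Rakhlin and Wei (2024). How does variance shape the regret in contextual bandits? NeurIPS.
- Kim, Lee and Yun (2026). A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971.
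- Kong, Salakhutdinov, Wang and Yang (2021). Online sub-sampling for reinforcement learning with general function approximation. arXiv preprint.
- Liu, Chung, Szepesvári and Jin (2022). When is partially observable reinforcement learning not scary? COLT.
- Liu, Tajdini, Wagenmaker and Wei (2024). Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. NeurIPS.
- Qin and Zhang (2026). Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456.
- Russo and Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- Wei, Dann and Zimmert (2022). A model selection approach for corruption robust reinforcement learning. ALT.
- Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics.
- Ye, Xiong, Gu and Zhang (2023). Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. ICML. arXiv:2212.05949.

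## A Proofs for General Function Classes

### A.1 Step I: The Upper Bound

*Proof of Theorem 4.2(a).* By the sub-Gaussian martingale inequality and a union bound, with probability at least $1-1/T$,
$$\Big|\sum_{s<t}\operatorname{sgn}\big(g(z_s)-f_b(z_s)\big)\xi_s\Big|\le\Lambda\qquad\text{for all }g\in\mathcal F,\ t\le T .$$
On this event, $f_b\in\mathcal F_t$ for every $t$. Testing $f_t$ against $g=f_b$ then gives
$$\sum_{s<t}|f_t(z_s)-f_b(z_s)|\le2\zeta+2\Lambda .$$

By optimism, the regret in round $t$ is at most $\Delta_t=f_t(z_t)-f_b(z_t)\le2$. A round with $\Delta_t>\epsilon$ has $z_t\in\mathcal Z$. These rounds form a witness with center $f_b$ and common weight $1/(2\zeta+2\Lambda+2)$. Their regret is therefore at most $2\kappa_\epsilon(\zeta+\Lambda+1)$.

The other rounds contribute at most $\epsilon T$. The failure event contributes at most $2$ in expectation. ∎

### A.2 Step II: The Lower Bound

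*Proof of Theorem 4.2(b).* Let $n_j=\lfloor\zeta w_j\rfloor$. Condition (1) gives $w_j\Delta_j\le1$, so $\sum_jn_j\le\zeta\Gamma$.

The adversary proceeds in stages $j=1,\dots,m$. Stage $j$ offers $z_j$ and the outside option $f_j(z_j)-\gamma\Delta_j$. It ends once $z_j$ has been chosen $n_j$ times during the stage. After the last stage, only the outside option $0$ is offered. There is no noise.

In environment $0$, we take $f_b=f_0$ and use no corruption. Let $G$ be the event that all stages finish. Choosing $z_j$ in stage $j$ costs $(1-\gamma)\Delta_j$, so
$$R_0\ge(1-\gamma)V\,\mathbb P_0(G).$$

In environment $j$, we take $f_b=f_j$. Through the end of stage $j$, the adversary changes each reward to its value under $f_0$. By (1), this costs at most $\sum_{i\le j}n_i|f_j(z_i)-f_0(z_i)|\le\zeta$.

Let $O_j$ count the outside options chosen in stage $j$. It has the same law in environments $0$ and $j$, and each such choice costs $\gamma\Delta_j$ in environment $j$. Hence $R_\zeta\ge\gamma\Delta_j\,\mathbb E_0O_j$.

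If $G$ fails, then $\sum_jO_j\ge T-\zeta\Gamma$. Therefore
$$(1-\mathbb P_0(G))(T-\zeta\Gamma)\le\sum_j\mathbb E_0O_j\le\frac{\Gamma R_\zeta}\gamma .$$
Adding the bounds on $\mathbb P_0(G)$ and $1-\mathbb P_0(G)$ gives (3). ∎

### A.3 Step III: Consequences

*Proof of Theorem 4.1.* Let $B$ be admissible in Definition 2.1, and fix a witness of value $v>0$. Take $\zeta=\rho T$ with $0<\rho<1/\Gamma$. Since $V\ge\zeta v-2m$ and $R_0\le R_\zeta$, letting $T\to\infty$ in (3) gives
$$\frac B{(1-\gamma)v}+\frac{\Gamma B\rho}{\gamma(1-\rho\Gamma)}\ge1 .$$
Letting $\rho\to0$ and then $\gamma\to0$ yields $B\ge v$. Thus $\mathsf P\ge\kappa$.

For the upper bound, assume $\kappa<\infty$. Run Algorithm 1 on a finite $\eta$-cover $\mathcal F'\subseteq\mathcal F$, with budget $\zeta+\eta T$. Since $\kappa(\mathcal F')\le\kappa$, the expected regret is at most
$$2\kappa\zeta+2(\kappa+1)\eta T+2\kappa\Big(\sqrt{2T\ln(2|\mathcal F'|T^2)}+1\Big)+2 .$$
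The terms after $2\kappa\zeta$ do not depend on $\zeta$. They are $o(T)$ if $\eta\to0$ slowly enough. ∎

*Proof of Corollary 4.4.* Let $L=\lfloor\log_8(T/(d^2\zeta))\rfloor$, and let $f_0$ have parameter $e_d/2$. List the pairs $(i,l)\in[d-1]\times[L]$ lexicographically. For each pair, take the point $e_i$, the parameter $2^{-l}e_i+e_d/2$ and the weight $2^{l-1}$.

Condition (1) holds because $2^{-l}(2^l-1)\le1$. We have $V=\zeta(d-1)L/2$ and $\Gamma\le(d-1)2^{L+1}$. With $\gamma=1/2$, the outside option $2^{-l-1}$ is represented by the feature $2^{-l}e_d$, so the instance is linear. Finally,
$$2\Gamma\max\{V,\zeta\}\le4d^2\zeta L2^L\le d^2\zeta8^L\le T .$$
Thus $T-\zeta\Gamma\ge\Gamma V$, and (3) gives $R_\zeta\ge V/4$. ∎

*Proof of Corollary 4.7.* Fix a witness of length $m$ and value at least $\kappa/2$. The budget $\zeta=(8R_0+4m+1)/\kappa$ gives $V>4R_0$. For large $T$, inequality (3) with $\gamma=1/2$ yields $R_\zeta\ge(T-\zeta\Gamma)/(4\Gamma)=\Omega(T)$. ∎

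## B Relationship between Eluder Mass and Eluder Dimension

**Lemma B.1.** Let $p\in\{1,2\}$, and let $h_j=f_j-f_0$ with $f_0,f_j\in\mathcal F$. Suppose that points $z_j$ and numbers $\pi_j\in[0,1]$ satisfy
$$|h_j(z_j)|>\Delta,\qquad\sum_{i<j}\pi_i|h_j(z_i)|^p\le\Delta^p/2$$
for every $j$. Then $\sum_j\pi_j\le2d_p(\Delta)$.

*Proof.* Select each index $j$ independently with probability $\pi_j$. Call $j$ good if the sum of $|h_j(z_i)|^p$ over selected $i<j$ is at most $\Delta^p$. By Markov's inequality, $j$ is good with probability at least $1/2$, independently of its own selection. The selected good indices form an $\ell_p$-sequence, whose expected length is at least $\frac12\sum_j\pi_j$. ∎

Given a witness, apply the lemma with $p=1$ and $\pi_j=w_j\Delta/2$ to the indices with $\Delta_j\in(\Delta,2\Delta]$. This gives
$$\sum_{j:\,\Delta<\Delta_j\le2\Delta}w_j\Delta_j\le8d_1(\Delta). \tag{4}$$

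*Proof of Proposition 4.3.* For the upper bound, sum (4) over the dyadic intervals covering $(\epsilon,2]$, for both $\mathcal F$ and $-\mathcal F$, and use $d_1\le d_2$.

For the lower bound, take an $\ell_2$-sequence at a scale $\Delta\ge\epsilon$. Keep its $n_+$ indices with $\Delta_j=f_j(z_j)-f_0(z_j)>0$, and set
$$w_j=\frac1{(\sqrt{n_+}+1)\Delta_j}.$$
Since each $\Delta_i>\Delta$, Cauchy–Schwarz bounds the terms $i<j$ in (1) by $\sqrt{n_+}/(\sqrt{n_+}+1)$ in total. The term $i=j$ equals $1/(\sqrt{n_+}+1)$. We obtain a witness of value $n_+/(\sqrt{n_+}+1)\ge\sqrt{n_+}/2$.

The other $n_-$ indices give a witness for $-\mathcal F$ in the same way. The claim follows from $\sqrt{n_+}+\sqrt{n_-}\ge\sqrt{n_++n_-}$. ∎

## C Proof of Theorem 4.5

We use the construction of Section 3.3. Let $\mathfrak F_k$ be the set of its realizations that satisfy part (a). All $o(1)$ terms refer to $k\to\infty$, uniformly over $\zeta$, $T$ and the learner.

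### C.1 Step I: Compute the Two Complexities

Let $m=32k$ and $n\in\{m,4k^2\}$. We claim that, with probability $1-o(1)$, the following holds for both values of $n$:

> (∗) For every set $X$ of $n$ points and every forest on $[N]$ with $m$ edges, some edge $\{i,j\}$ has $g_i\ne g_j$ at more than $n/4$ points of $X$.

Fix $X$ and a forest. Root its trees and reveal the tables from the roots outward. Each of the $mn$ possible agreements has conditional probability at most $1/2$. The probability of at least $3mn/4$ agreements is therefore at most $e^{-mn/8}=e^{-4kn}$. There are at most $N^{n+2m}\le e^{3kn}$ choices of $X$ and the forest, which proves the claim.

Distinct elements of $\Omega$ differ by at least $2/k$ and at most $2$. So only scales $\Delta<2$ matter. A sequence in Definition 2.3 cannot repeat a point or a pair of functions, even when the center varies.

*Eluder mass.* Suppose an $\ell_1$-sequence has length $2m$. On its first $m$ points, each of its last $m$ functions differs from $f_0$ fewer than $k\le m/4$ times. These pairs form a star, contradicting (∗). Thus $d_1(\Delta)\le64k$.

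Every positive difference of values lies in $(1/k,2/k]$, $(1/2,1]$ or $(1,2]$. Hence (4) gives $\kappa(\pm\mathcal F)\le1536k$.

*Upper bound on the eluder dimension.* Suppose an eluder sequence has length $4k^2+m^2$. On its first $4k^2$ points, each of its last $m^2$ pairs differs fewer than $k^2$ times. A simple graph whose spanning forest has $r$ edges has at most $r(r+1)/2\le r^2$ edges. These pairs therefore contain a forest with $m$ edges, contradicting (∗). Thus $\dim_E\le1028k^2$.

*Lower bound on the eluder dimension.* Consider the first $n_0=\lfloor k^2/1024\rfloor$ points, so that $qn_0\le1/4$. Each of the following patterns on these points has probability at least $q/4$ for a given table:

- no spike;
- for a given $j\le n_0$, value $1$ at $j$ and no other spike.

All these patterns occur in $\mathcal F$ with probability at least $1-(n_0+1)e^{-qN/4}=1-o(1)$. They form an $\ell_2$-sequence at scale $1/2$, because $1-1/k>1/2$ and $4n_0/k^2\le1/4$.

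We conclude that $\mathbb P(\mathcal F\in\mathfrak F_k)=1-o(1)$.

### C.2 Step II: Hide the True Function

Let $Q\le\exp(k/(300\ln k))$ bound the number of calls. By truncating the learner, we may assume this bound holds on every input.

Given the tables, draw a sign $Y_x$ independently for each $x\in\mathcal Z$, with
$$\mathbb P(Y_x=y\mid g_1,\dots,g_N)=\frac{1+y\psi(g_N(x))}2 .$$
In the *reference run*, every pull of $x$ returns $Y_x$, and the oracle uses only $g_1,\dots,g_{N-1}$. This run is determined by the collection $\omega$ of the learner's random seed, the menus, the signs $Y$ and these $N-1$ tables.

By (2), each $Y_x$ is uniform. Bayes' rule shows that, given $\omega$, the entries of $g_N$ are independent with laws
$$\nu_x(v)=\mu(v)\big(1+Y_x\psi(v)\big).$$
Again by (2), $\nu_x$ and $\mu$ give the same mean to every quadratic polynomial, and $\chi^2(\nu_x\|\mu)\le q/128$. So Lemma 5.1 applies to quadratic scores with $p=q/2$.

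Let $A_i\subseteq\Omega^N$ be the set of tables that the oracle would strictly prefer to its answer at call $i$ of the reference run, including through tie-breaking. Put $A_i=\varnothing$ if that call is not made.

The weighted loss is a sum of quadratic polynomials in individual entries. On the finite set $\Omega^N$, lexicographic tie-breaking is reproduced by adding a sufficiently small linear function with rapidly decreasing coefficients. Thus $A_i$ has the form required by Lemma 5.1. Since $\ln(1/p)\le2\ln k$,
$$\mathbb P(g_N\in A_i\mid\omega)\le2\,\mu^{\otimes N}(A_i)^\theta,\qquad\theta=\frac1{72\ln k}. \tag{5}$$

To bound $\mu^{\otimes N}(A_i)$, draw an independent table $g'\sim\mu^{\otimes N}$. Repeat the reference run with $g'$ added to the oracle's class. If $g'\in\bigcup_iA_i$, then the oracle returns $g'$ at the first such call, and $g'$ differs from all the other tables.

The $N$ tables in this new run are independent and identically distributed, and they are independent of the seed, the menus and $Y$. The run depends on them only as a set. At most $Q$ of them are both returned and different from all the others. Exchangeability therefore gives
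$$\mathbb E\,\mu^{\otimes N}(A_i)\le\mathbb P\Big(g'\in\bigcup_jA_j\Big)\le\frac QN .$$
For large $k$, we have $Q/N\le e^{-k/2}$. Combining (5) with Jensen's inequality and a union bound yields
$$\mathbb P\Big(g_N\in\bigcup_iA_i\Big)\le2Q\Big(\frac QN\Big)^\theta\le2\exp\Big(\frac k{300\ln k}-\frac k{144\ln k}\Big)=o(1). \tag{6}$$

### C.3 Step III: Count the Regret

Regret is nonnegative in each round, so it suffices to consider the first $T_0=k^4\zeta$ rounds. Let
$$n=\Big\lfloor\frac\zeta{20q}\Big\rfloor=\Big\lfloor\frac{k^2\zeta}{5120}\Big\rfloor .$$
Let $I$ contain the rounds of the first $n$ pulls of the reference run in this period, or of all its pulls if there are fewer. Let $J$ count the rounds in $I$ with $|g_N(x_t)|=1$. Let $J_+$ count the rounds $t\le T_0$ with $g_N(x_t)=1$. We use three facts.

1. Given $\omega$, the set $I$ is fixed and each entry of $g_N$ is a spike with probability $q$. By Markov's inequality, $J\le10qn\le\zeta/2$ with probability at least $0.9$.
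2. The points $x_1,\dots,x_{T_0}$ are distinct with probability at least $1-T_0^2/N=1-o(1)$.
3. Given that they are distinct, $J_+$ is binomial with mean $128k^2\zeta$. Hence $J_+\ge64k^2\zeta$ with probability $1-o(1)$.

Couple the real run to the reference run by using the same seed and menus. The first pull of $x$ returns $Y_x$ whenever its prescribed mean is $\psi(g_N(x))$. All other pulls use fresh randomness. This gives the real run its correct law, because $Y_x$ has not been used before that pull.

For large $k$, with probability at least $0.8$, all three events above hold, $\mathcal F\in\mathfrak F_k$, and the event in (6) does not occur. The budget then covers all $J$ corruptions, and adding $g_N$ changes no oracle answer. By induction, the two runs agree through the $n$th pull or round $T_0$, whichever comes first.

If $|I|=n$, the pulls without a spike cause regret at least $(n-J)(1/2-1/k)\ge n/4$. If $|I|<n$, the missed positive spikes cause regret at least $(J_+-J)/2\ge n/4$.

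Averaging over the tables gives a class in $\mathfrak F_k$ and a true function for which the expected regret is at least $n/5$. For large $k$, this is at least $k^2\zeta/30000$. ∎

## D Proof of Proposition 4.6

The argument follows Ye et al. (2023). Define
$$U_t(z;h)=\max_{f\in\mathcal F}\frac{|f(z)-h(z)|}{\beta+\|f-h\|_t}.$$

**Step I: Approximate the uncertainty.** Fix $f$, let $\rho=\beta+\|f-\hat f_t\|_t$, and take a grid point $y$ within $1/T$ of $f(z)$. The objective defining $f_{z,y}$ is at most $\rho^2$ at $f$. Therefore
$$\beta+\|f_{z,y}-\hat f_t\|_t\le2\rho,\qquad|f_{z,y}(z)-f(z)|\le\frac{2\rho}{\beta T}.$$
It follows that
$$U_t(z;\hat f_t)\le b_t(z)\le2U_t(z;\hat f_t)+\frac2{\beta T}. \tag{7}$$

**Step II: Establish optimism.** The weights are at most one and are fixed before the corresponding noise is drawn. By the exponential supermartingale inequality, with probability at least $1-1/T$, every $h\in\mathcal F-f_b$ and every $t$ satisfy
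$$\sum_{s<t}w_sh(z_s)\xi_s\le\tfrac14\|h\|_t^2+2\ln(NT).$$
Work on this event. We show by induction that $E_t:=\|\hat f_t-f_b\|_t\le\beta$. For $s<t$, inequality (7) and $E_s\le\beta$ give
$$|\hat f_t(z_s)-f_b(z_s)|\le b_s(z_s)(4\beta+E_t).$$
Since $w_sb_s(z_s)\le\alpha$, optimality of $\hat f_t$ implies
$$E_t^2\le2\sum_{s<t}w_s(\hat f_t-f_b)(z_s)(\xi_s+c_s)\le\frac{E_t^2}2+\frac{\beta^2}4+\frac{\beta(4\beta+E_t)}{20}.$$
This is impossible if $E_t>\beta$. Consequently $|\hat f_t-f_b|\le2\beta b_t$ on the menu, and the regret in round $t$ is at most $4\beta b_t(z_t)$.

**Step III: Sum the uncertainties.** Let $V_t=U_t(z_t;f_b)$. The triangle inequality and $E_t\le\beta$ give $U_t(z_t;\hat f_t)\le4V_t$. By (7), the rounds with $V_t\le1/(\beta T)$ contribute at most $40$ in total. Let $\mathcal T$ be the set of remaining rounds. On $\mathcal T$, we have $b_t(z_t)\le10V_t$.

For $t\in\mathcal T$, choose $h_t\in\mathcal F-f_b$ attaining $V_t$. Using $b_t\le6/\beta$ and $\zeta\le T$, we have
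$$|h_t(z_t)|\in(1/T,2],\qquad w_t\in[1/(240T),1],\qquad\beta+\|h_t\|_t\in[\beta,\beta+2\sqrt T].$$
Split $\mathcal T$ into $O(\ln^3T)$ groups on which these three quantities lie in dyadic intervals $(\Delta,2\Delta]$, $(w,2w]$ and $(\rho,2\rho]$, with $\Delta\ge1/T$.

Within a group, the sum of $h_t(z_s)^2$ over earlier members $s$ is at most $4\rho^2/w$. So Lemma B.1 applies with $p=2$ and the common value $\pi=\min\{1,w\Delta^2/(8\rho^2)\}$. Since $\min\{1,w_tV_t^2\}\le64\pi$, each group contributes at most $128d$ to
$$\Sigma:=\sum_{t\in\mathcal T}\min\{1,w_tV_t^2\}.$$
Hence $\Sigma=O(d\ln^3T)$. The rounds of $\mathcal T$ now fall into three cases.

- Rounds with $w_tV_t^2\ge1$ contribute at most $2\Sigma$.
- Other rounds with $w_t=1$ contribute at most $40\beta\sqrt{T\Sigma}$, by Cauchy–Schwarz.
- In the remaining rounds, $b_t(z_t)=w_tb_t(z_t)^2/\alpha\le100w_tV_t^2/\alpha$. They contribute at most $400\beta\Sigma/\alpha=16000\,\zeta\Sigma$.

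The failure event adds at most $2$ to the expected regret. ∎

## E Proof of Lemma 5.1

Write $\boldsymbol\mu=\mu^{\otimes M}$, $\boldsymbol\nu=\bigotimes_x\nu_x$ and $S=\sum_xs_x(v_x)$. We may assume that $A$ is nonempty, so $\tau<\max S$.

**Step I: Represent the halfspace by a likelihood ratio.** The function $\lambda\mapsto e^{\lambda\tau}/\mathbb E_{\boldsymbol\mu}e^{\lambda S}$ is continuous, equals one at zero, and tends to zero as $\lambda\to\infty$. Choose $\lambda>0$ at which it equals $1/2$. Define
$$h_x=\frac{e^{\lambda s_x}}{\mathbb E_\mu e^{\lambda s_x}},\qquad W=\prod_xh_x(v_x),\qquad D_x=\mathbb E_\mu(\sqrt{h_x}-1)^2,\qquad D=\sum_xD_x .$$
Then $A=\{W>1/2\}$ and $\mathbb E_{\boldsymbol\mu}W=1$.

**Step II: Bound $\boldsymbol\nu(A)$ from above.** Fix $x$, and write $u=\sqrt{h_x}$ and $\ell=d\nu_x/d\mu-1$. Then $\mathbb E_\mu u=1-D_x/2$. The hypotheses give
$$\mathbb E_\mu\ell=\mathbb E_\mu[\ell\ln u]=0,\qquad\mathbb E_\mu\ell^2\le p/64,\qquad|\ell|\le1/8 .$$

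If $u\ge1/2$ everywhere, then $0\le u-1-\ln u\le(u-1)^2$. Hence
$$\mathbb E_\mu[\ell u]=\mathbb E_\mu[\ell(u-1-\ln u)]\le D_x/8 .$$
Otherwise some atom has $u<1/2$, so $D_x\ge p/4$. Cauchy–Schwarz then gives
$$\mathbb E_\mu[\ell u]=\mathbb E_\mu[\ell(u-1)]\le\sqrt{pD_x/64}\le D_x/4 .$$
In both cases, $\mathbb E_{\nu_x}u\le1-D_x/4$. Markov's inequality and independence yield
$$\boldsymbol\nu(A)\le\sqrt2\,\mathbb E_{\boldsymbol\nu}\sqrt W\le\sqrt2\,e^{-D/4}. \tag{8}$$

**Step III: Bound $\boldsymbol\mu(A)$ from below.** Let $a=1/\ln(1/p)\le1$. Every value $h$ of $h_x$ is at most $1/p$, so $h^a\le e$. We claim that
$$h^{1+a}-h-a(h-1)\le9(\sqrt h-1)^2 .$$
For $h\le4$, the inequality $h^a\le1+a(h-1)$ bounds the left side by $a(h-1)^2\le9(\sqrt h-1)^2$. For $h>4$, the left side is at most $2h\le8(\sqrt h-1)^2$.

Taking expectations gives $\mathbb E_\mu h_x^{1+a}\le1+9D_x$, and hence $\mathbb E_{\boldsymbol\mu}W^{1+a}\le e^{9D}$. By Hölder's inequality,
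$$\frac12\le\mathbb E_{\boldsymbol\mu}[W\mathbf 1_A]\le e^{9D/(1+a)}\,\boldsymbol\mu(A)^{a/(1+a)} .$$
Thus $e^{-9D}\le4\boldsymbol\mu(A)^a$. Substituting into (8),
$$\boldsymbol\nu(A)\le\sqrt2\cdot4^{1/36}\,\boldsymbol\mu(A)^{a/36}\le2\,\boldsymbol\mu(A)^{a/36}.\qquad∎$$
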